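\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tC}{\widetilde C}
\newcommand{\tK}{\widetilde K}
\newcommand{\tR}{\widetilde R}
\newcommand{\tb}{\tilde{\bm b}}
\newcommand{\xs}{\bm x_{LS}}
\newcommand{\txs}{\tilde{\bm x}_{LS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Paving Threshold for the Convergence Horizon of Block Kaczmarz Methods on Doubly Noisy Linear Systems with Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely block Kaczmarz methods approach the solution of a consistent, full column rank system $A\bm x=\bm b$ when only one noisy copy of $A$ and $\bm b$ is available. The rows form $p$ fixed blocks of size $d\sim\gamma n$, where $\gamma<1$ and $\log n\ll p\le e^{o(n)}$. The noiseless matrix has paving bounds $\alpha_1,\alpha_2$ and satisfies $\sigma_{\min}^2(A)\ge p\mu$, with $\mu<\gamma\alpha_1$. For Gaussian noise we show that the number $\chi=(\alpha_2-\alpha_1)/\mu$ decides three worst-case questions at once. First, below an explicit noise level, we find the exact horizons of the expected iterates of uniformly sampled randomized block Kaczmarz (RBK) and double block Kaczmarz (RDBK). RBK has the lower one if and only if $\chi<1$. Second, if $\chi<1$, a linearly convergent block method removes the horizon at every fixed noise level, without knowing the noise covariance. Third, if $\chi>1$ and the covariance is unknown, no algorithm removes the horizon, and below an explicit noise level none improves on RDBK. For tall blocks and small noise we also find the sharp threshold for removing the horizon. With square blocks and small noise, RBK itself has horizon zero.
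\end{abstract}

\section{Introduction}
Consider a consistent linear system
\begin{equation}\label{clean}
A\bm x=\bm b,\qquad A\in\R^{m\times n},\quad \operatorname{rank}(A)=n,
\end{equation}
with solution $\xs=A^\dagger\bm b$. When the matrix and the right-hand side both come from measurements, one has access only to the \emph{doubly noisy} system
\begin{equation}\label{noisy}
\tA\bm x=\tb,\qquad \tA=A+E,\quad \tb=\bm b+\bm f .
\end{equation}
The randomized Kaczmarz method \cite{SV}, its extended version \cite{ZF} and their block forms are standard solvers for large problems of this kind.

Split the rows into $p$ consecutive blocks of size $d$, so that $m=pd$, and let $\tA_i,\tb_i$ be the $i$-th blocks. The randomized block Kaczmarz (RBK) method \cite{NT} draws $i$ and sets
\[
\bm x_k=\bm x_{k-1}+\tA_i^\dagger(\tb_i-\tA_i\bm x_{k-1}).
\]
The randomized double block Kaczmarz (RDBK) method \cite{NZZ} was designed for inconsistent systems. It also draws a block $\tA_{\mathcal J}$ from a partition of the columns and, from $\bm x_0=\bm 0$ and $\bm z_0=\tb$, sets
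\[
\bm z_k=(I-\tA_{\mathcal J}\tA_{\mathcal J}^\dagger)\bm z_{k-1},\qquad
\bm x_k=\bm x_{k-1}+\tA_i^\dagger\bigl(\tb_i-(\bm z_k)_i-\tA_i\bm x_{k-1}\bigr).
\]
As in \cite{NT,NZZ}, all blocks are drawn uniformly.

On noisy data these methods reach only a ball around $\xs$, whose radius is called the convergence horizon \cite{Needell,NT}. Bergou et al.\ \cite{B24,B25} bounded it for single-row steps on \eqref{noisy}. Gan and Wu \cite{GW} bounded the norm of the expected error for extended, block and sketch-and-project methods. From their upper bounds they concluded that RBK is preferable to RDBK, and they asked for efficient methods with a lower horizon. Zhang, Zeng and Zhang \cite{ZZZ} remove the horizon by averaging a growing number of independent measurements of the whole system. Two questions remain. When does RBK really have a lower horizon than RDBK? When can the horizon be removed from a single copy of \eqref{noisy}, if the noise covariance is unknown? We show that, in terms of the paving parameters, the two questions have the same answer.

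\paragraph{Matrices.} For $2\le d<n$, $0<\alpha_1\le\alpha_2$ and $\mu>0$, let $\mathcal P$ be the set of matrices $A$ with
\begin{equation}\label{class}
\alpha_1I\preceq A_iA_i^\top\preceq\alpha_2I\quad(1\le i\le p),\qquad C:=\frac1pA^\top A\succeq\mu I .
\end{equation}
Thus the partition is a $(p,\alpha_1,\alpha_2)$ row paving \cite{NT} of the \emph{noiseless} matrix, and it does not depend on the noise. Put
\[
\chi=\frac{\alpha_2-\alpha_1}{\mu}.
\]

\paragraph{Noise.} Throughout, the rows $(\bm\varepsilon_j^\top,f_j)$ of $[E,\bm f]$ are independent, have mean zero, and share one covariance matrix. Write
\[
\bm\xi=\tb-\tA\xs=\bm f-E\xs,\qquad \Sigma=\E[\bm\varepsilon_j\bm\varepsilon_j^\top],\qquad \bm c=\E[\bm\varepsilon_j\xi_j].
\]
We use three Gaussian models.
\begin{itemize}
\item[(W)] \emph{White noise.} The entries of $E$ and $\bm f$ are independent, with laws $N(0,\sigma^2)$ and $N(0,\sigma_f^2)$, where $\sigma_f\le\sigma$. Moreover $\|\xs\|\le1$.
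\item[(W$'$)] \emph{White noise of unknown level.} As (W), but the variance of the entries of $E$ is an unknown number in $[0,\sigma^2]$.
\item[(G)] \emph{Unknown covariance.} The rows are Gaussian, with $\Sigma\preceq\sigma^2I$ and $\E\xi_j^2\le\sigma^2$.
\end{itemize}

\paragraph{Horizon.} Asymptotic statements keep $\alpha_1,\alpha_2,\mu,\gamma$ and the noise level $\theta>0$ fixed, while
\begin{equation}\label{regime}
n\to\infty,\qquad \frac dn\to\gamma,\qquad \frac p{\log n}\to\infty,\qquad\frac{\log p}n\to0,\qquad \sigma^2=\frac\theta d .
\end{equation}
Following \cite{GW}, we judge an iterative method by its expected iterate, and take its output to be $\bm x_{\rm out}=\lim_k\E[\bm x_k\mid\tA,\tb]$. For RBK this is also the limit of the tail averages \cite{GHL}. An \emph{algorithm} is any measurable, possibly randomized, map from $(\tA,\tb)$ to a vector $\bm x_{\rm out}$. Its \emph{horizon} is
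\[
h=\inf\bigl\{t>0:\ \sup\mathbb P(\|\bm x_{\rm out}-\xs\|>t)\to0\bigr\},
\]
where the supremum runs over all matrices in the class and all solutions and noise laws in the model.

\begin{theorem}\label{main}
Assume \eqref{regime} with $0<\gamma<1$ and $\mu<\gamma\alpha_1$, and let $A$ range over $\mathcal P$. Define $\lambda>0$ and $\psi>0$ by
\begin{equation}\label{lampsi}
\lambda=\theta\Bigl(\frac{1-\gamma}\gamma+\frac\lambda{\alpha_1+\lambda}\Bigr),\qquad
\psi=1+\frac{(\chi-1)\mu}{\alpha_1+\lambda}.
\end{equation}
\begin{itemize}
\item[\rm(i)] Under {\rm(W)}, if $\theta\max\{1,\psi\}<\mu$, then
\[
h_{\rm RDBK}=\frac\theta{\mu+\theta},\qquad h_{\rm RBK}=\frac{\psi\theta}{\mu+\psi\theta}.
\]
In particular, $h_{\rm RBK}<h_{\rm RDBK}$ if and only if $\chi<1$.
\item[\rm(ii)] If $\chi<1$, the method \eqref{cdb} below has horizon $0$ under {\rm(W)}, {\rm(W$'$)} and {\rm(G)}, for every $\theta$.
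\item[\rm(iii)] If $\chi>1$, every algorithm has horizon at least $\theta/(\mu+\theta)$ under {\rm(G)}, and RDBK attains this value when $\theta\le\mu$. Under {\rm(W$'$)}, every algorithm has horizon at least $\frac12\theta/(\mu+\theta)$ when $\theta$ is small enough.
\end{itemize}
\end{theorem}

Taking traces in \eqref{class} shows that $\mu\le\gamma\alpha_2$ is necessary. The assumption $\mu<\gamma\alpha_1$ says that the bound on $C$ does not by itself force the rows to be longer than $\sqrt{\alpha_1}$. It is used only to construct worst cases. Our contributions are the following.
\begin{itemize}
\item We replace upper bounds on the horizons of RBK and RDBK by their exact worst-case values. The ranking proposed in \cite{GW} holds for $\chi<1$ and is reversed for $\chi>1$.
\item For $\chi<1$ we give a linearly convergent method whose limiting error is $O_P(\sqrt{n/m})$ in the regime \eqref{regime}. Its guarantee is nonasymptotic and needs only eighth moments of the noise.
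\item For $\chi>1$ we prove a lower bound for all algorithms. Under (G) with $\theta\le\mu$, the best possible horizon therefore jumps at $\chi=1$ from zero to the full horizon of RDBK.
\item For $d\ge n$ and small noise, we show that the threshold for removing the horizon is $(\alpha_2-\alpha_1)/(\alpha_2+\alpha_1)=\gamma^{-1/2}$. For $\gamma=1$, RBK needs no correction.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\|\cdot\|$, $\|\bm x\|_M$ & Euclidean or spectral norm; $(\bm x^\top M\bm x)^{1/2}$\\
$\sigma_{\min}(M)$, $\kappa(M)$ & smallest singular value (possibly zero); condition number\\
$\bm e_j$ & $j$-th coordinate vector\\
$\bm a_j^\top$, $\tilde{\bm a}_j^\top$, $\xi_j$ & $j$-th rows of $A$ and $\tA$; $j$-th entry of $\bm\xi$\\
$A_i$, $E_i$, $\bm f_i$, $\bm\xi_i$ & $i$-th row blocks\\
$\tC$, $\tilde{\bm u}$, $\txs$ & $\tA^\top\tA/p$, \ $\tA^\top\bm\xi/p$, \ $\tA^\dagger\tb$\\
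$o_P(1)$ & tends to $0$ in probability, in norm, uniformly over instances\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec2} reviews earlier work and collects tools. Sections \ref{sec3}, \ref{sec4} and \ref{sec5} prove the three parts of Theorem \ref{main}. Section \ref{sec6} treats square and tall blocks.

\section{Summary of earlier results and auxiliary tools}\label{sec2}
The limit of RDBK on fixed data is known.

\begin{theorem}[{\cite[Theorem 1 and Lemma 2]{NZZ}}]\label{nzz}
Let $\tA$ have full column rank. If its row blocks have full row rank, the RDBK iterates converge in mean square to $\txs$. If there are $p'$ column blocks and $\eta=\sigma_{\min}^2(\tA)/(p'\max_{\mathcal J}\|\tA_{\mathcal J}\|^2)$, then
\[
\E_{\mathcal J}\|(I-\tA_{\mathcal J}\tA_{\mathcal J}^\dagger)\bm z\|^2\le(1-\eta)\|\bm z\|^2\qquad\text{for all $\bm z$ in the range of }\tA .
\]
\end{theorem}

\begin{remark}
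The limiting error of RDBK is thus $\|\txs-\xs\|$. The bounds of \cite[Section 4.2]{GW} hold for arbitrary deterministic noise, with blocks sampled by squared Frobenius norm. For both RBK and RDBK they are at least $\|\txs-\xs\|$, so they cannot show that RBK is the more accurate method. Goldshlager, Hu and Lin \cite{GHL} identify the limit of the expected RBK iterates as a weighted least squares solution and bound its distance from $\txs$. We will see that this displacement can reduce the distance to $\xs$.
\end{remark}

\begin{remark}
In statistics, \eqref{noisy} is the errors-in-variables model, and several of our ingredients come from that literature. If the noise covariance is known up to a scalar, total or corrected least squares removes the bias \cite{Fuller}. If it is unknown, Gaussian regressors obstruct identification \cite{Reiersol,BenMoshe}, and this is the mechanism of our lower bounds. For non-Gaussian regressors one can use grouping \cite{Wald}, higher cumulants \cite{Geary}, or differences between the Gram matrices of groups \cite{RBM}. The estimator of Section \ref{sec4} is a fourth-moment estimator of this family, with diagonal terms deleted as in \cite{AIK}. Section \ref{sec6} combines two estimators with different biases, an idea of Griliches and Hausman \cite{GH}. The new points are the thresholds, the exact horizon of RBK, and the fact that the comparison of RBK with RDBK changes exactly where recovery becomes impossible.
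\end{remark}

We use two standard Gaussian bounds. For $0<\zeta<1$, a $\chi^2$ variable with $d$ degrees of freedom exceeds $(1+\zeta)d$, or falls below $(1-\zeta)d$, each with probability at most $e^{-d\zeta^2/8}$. A standard Gaussian matrix $G\in\R^{d\times n}$ satisfies $\mathbb P(\|G\|>\sqrt d+\sqrt n+t)\le e^{-t^2/2}$. Consequently, under \eqref{regime} and each of the three noise models,
\begin{equation}\label{moments}
\max_i\E\|\tA_i\|^8=O(1),\qquad\max_i\E\|\bm\xi_i\|^8=O(1).
\end{equation}

\begin{lemma}\label{conc}
Let $X_1,\dots,X_p$ be independent symmetric $n\times n$ matrices with $\E\|X_i\|^2\le B^2$, and let $L_n=2(1+2\lceil\log n\rceil)^{1/2}$. Then
\[
\E\Bigl\|\frac1p\sum_i(X_i-\E X_i)\Bigr\|^2\le\frac{L_n^2B^2}p .
\]
For independent vectors the same bound holds without $L_n^2$.
\end{lemma}
\begin{proof}
For random signs $\epsilon_i$ and fixed symmetric $H_i$, one has $\E\|\sum\epsilon_iH_i\|^2\le(1+2\lceil\log n\rceil)\|\sum H_i^2\|$ by \cite[Theorem 4.1]{Tropp}. Symmetrization costs a factor $4$. For vectors, the variances add.
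\end{proof}

\begin{lemma}\label{atten}
Let $\Phi\succeq\varphi I$ and $0\preceq N\preceq\nu I$ with $0<\nu\le\varphi$. Suppose that $(\bm y^\top\bm v)^2\le\nu\,\bm y^\top N\bm y$ for all $\bm y$, as is the case for $\bm v=N\bm x$ with $\|\bm x\|\le1$. Then $\|(\Phi+N)^{-1}\bm v\|\le\nu/(\varphi+\nu)$.
\end{lemma}
\begin{proof}
Let $\bm y=(\Phi+N)^{-1}\bm v\ne\bm0$ and $s=(\bm y^\top N\bm y)^{1/2}/\|\bm y\|\le\sqrt\nu$. Then $(\varphi+s^2)\|\bm y\|^2\le\bm y^\top\bm v\le\sqrt\nu\,s\|\bm y\|$. The function $s/(\varphi+s^2)$ increases on $[0,\sqrt\varphi]$, and the claim follows.
\end{proof}

\section{The exact horizons of RBK and RDBK for the doubly noisy linear system}\label{sec3}

\subsection{On the expected pseudoinverse of a noisy block}
Say that $Y$ has \emph{type $(d,r)$} if $Y=M+\sigma G$, where $G$ is standard Gaussian and
\[
M=[\diag(s_1,\dots,s_d),\,0]\in\R^{d\times(d+r)},\qquad s_j>0 .
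\]
Under (W), each $\tA_i$ has type $(d,n-d)$ in the singular bases of $A_i$. Put $w(Y)=1+\sigma^2\E\tr(YY^\top)^{-1}$. Let $Y^{(j)}$ be $Y$ without row $j$, let $Y^{(jj)}$ be $Y$ without row $j$ and column $j$, and let $Y^{(0)}$ be $Y$ without its last column. Up to the order of the columns, these have types $(d-1,r+1)$, $(d-1,r)$ and $(d,r-1)$.

The next lemma is a finite-dimensional counterpart of the fixed-point equations for information-plus-noise matrices \cite{DS}. Its proof conditions on all rows but one, as in \cite{BC}.

\begin{lemma}\label{pinv}
Let $Y$ have type $(d,r)$ with $r\ge2$. There are numbers $\lambda_j\ge(r-1)\sigma^2$ such that, with $q(Y)=\sigma^2\sum_j(s_j^2+\lambda_j)^{-1}$,
\begin{align}
\E[Y^\dagger]M&=\diag\Bigl(\frac{s_j^2}{s_j^2+\lambda_j}\Bigr)\oplus0_r,\label{p1}\\
\E[Y^\dagger Y]&=\diag\Bigl(1-\frac{r\sigma^2}{s_j^2+\lambda_j}\Bigr)\oplus q(Y)I_r,\label{p2}\\
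\E[(YY^\top)^{-1}]&=\frac1{(r-1)\sigma^2}\diag\Bigl(\frac{\lambda_j}{s_j^2+\lambda_j}\Bigr).\label{p3}
\end{align}
Moreover, with $w=1$ and $q=0$ for a matrix without rows,
\begin{equation}\label{rec}
\frac{(r-1)\sigma^2}{1-q(Y^{(j)})}\le\lambda_j\le(r+1)\sigma^2w(Y^{(jj)}),
\end{equation}
and $1-q(Y)\ge1/w(Y^{(0)})$ if $r\ge3$.
\end{lemma}

\begin{proof}
Let $\bm z\sim N(\bm a,I_{r+1})$ with $t=\|\bm a\|^2>0$, let $J$ be Poisson with mean $t/2$, and put $H(t)=\E(r+1+2J)^{-1}$. This is the mean reciprocal of a noncentral $\chi^2$ variable with $r+3$ degrees of freedom and noncentrality $t$. The classical identities for such variables \cite[Appendix B]{JB} give
\[
\E\frac{\bm z}{\|\bm z\|^2}=H(t)\bm a,\qquad \E\sin^2\angle(\bm z,\bm a)=rH(t),\qquad
\E\frac1{\|\bm z\|^2}=\E\frac1{r-1+2J}=\frac{1-tH(t)}{r-1}.
\]
The last equality is the Poisson shift $tH(t)=\E[2J/(r-1+2J)]$. Jensen's inequality, applied to $\E(r+1+2J)^{-1}$ and to $\E(r-1+2J)^{-1}$, yields
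\begin{equation}\label{H}
\frac1{r+1+t}\le H(t)\le\frac1{r-1+t}.
\end{equation}

Fix $j$. Let $Q$ be the orthogonal projector onto the null space of $Y^{(j)}$, which has dimension $r+1$ almost surely. Put $\bm v=QY^\top\bm e_j$ and $\omega=\|Q\bm e_j\|^2$. Then
\[
Y^\dagger\bm e_j=\frac{\bm v}{\|\bm v\|^2},\qquad I-Y^\dagger Y=Q-\frac{\bm v\bm v^\top}{\|\bm v\|^2},\qquad [(YY^\top)^{-1}]_{jj}=\frac1{\|\bm v\|^2}.
\]
Given $Y^{(j)}$, the vector $\bm v/\sigma$ is Gaussian in the range of $Q$, with identity covariance and mean $s_jQ\bm e_j/\sigma$. Hence $t=s_j^2\omega/\sigma^2$. Define $\lambda_j$ by
\[
\frac1{s_j^2+\lambda_j}=\frac{\E[\omega H(t)]}{\sigma^2}.
\]
The three identities above now give the $(j,j)$ entries of \eqref{p1}--\eqref{p3}, and they show that all the expectations exist.

The law of $Y$ is unchanged if the signs of row $j$ and column $j$ are flipped together. It is also unchanged by signed permutations of the last $r$ columns. So the off-diagonal expectations vanish, and the last $r$ diagonal entries of $\E[Y^\dagger Y]$ agree. Their value is $q(Y)$ because $\tr(Y^\dagger Y)=d$.

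By \eqref{H} and Jensen's inequality, in $1/\omega$ on the left and in $\omega$ on the right,
\[
\frac1{s_j^2+(r+1)\sigma^2\E[1/\omega]}\le\frac1{s_j^2+\lambda_j}\le\frac1{s_j^2+(r-1)\sigma^2/\E\omega}.
\]
Since $\omega\le1$, this gives $\lambda_j\ge(r-1)\sigma^2$. Column $j$ of $Y^{(j)}$ is a pure noise vector $\sigma\bm g$, so \eqref{p2} for $Y^{(j)}$ gives $\E\omega=1-q(Y^{(j)})$. With $Z=Y^{(jj)}$, the Sherman--Morrison formula gives $1/\omega=1+\sigma^2\bm g^\top(ZZ^\top)^{-1}\bm g$, so $\E[1/\omega]=w(Y^{(jj)})$. This proves \eqref{rec}. In the same way, the last diagonal entry of $I-Y^\dagger Y$ has mean $1-q(Y)$ and mean reciprocal $w(Y^{(0)})$. Jensen's inequality gives the final claim.
\end{proof}

\begin{lemma}\label{Lam}
Assume \eqref{regime} with $0<\gamma<1$, let $r=n-d\ge3$, and let $\Lambda$ be the positive root of
\[
\Lambda=\sigma^2\,\frac{r+2}{r-2}\Bigl(r+\frac{d\Lambda}{\alpha_1+\Lambda}\Bigr).
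\]
Then $\Lambda\to\lambda$ and $\bar q:=1-r\sigma^2/\Lambda\to q_*:=\theta/(\alpha_1+\lambda)$. If $Y$ has type $(d,r)$ and all $s_j^2\ge\alpha_1$, then $\lambda_j\le\Lambda$ and $q(Y)\le\bar q$. If in addition $s_j^2=\alpha_1$ for all but one $j$, then $\max_j|\lambda_j-\lambda|\to0$ and $q(Y)\to q_*$.
\end{lemma}

\begin{proof}
The first two limits follow from \eqref{lampsi} and $r\sigma^2\to\theta(1-\gamma)/\gamma$.

Consider all types $(d',r')$ with $d'\le d$ and $|r'-r|\le1$, and with all $s_j^2\ge\alpha_1$. We show by induction on $d'$ that $\lambda_j\le\Lambda$ and $(r+2)\sigma^2w\le\Lambda$. This is clear for $d'=0$. In the inductive step, \eqref{rec} gives $\lambda_j\le\Lambda$, and then \eqref{p3} gives
\[
w\le1+\frac1{r-2}\cdot\frac{d\Lambda}{\alpha_1+\Lambda}\le\frac\Lambda{(r+2)\sigma^2}.
\]
In particular $q(Y)\le1-1/w(Y^{(0)})\le\bar q$.

Under the additional assumption, both $q(Y)$ and $q(Y^{(j)})$ are at least $(d-2)\sigma^2/(\alpha_1+\Lambda)$, which tends to $q_*$. Hence $q(Y)\to q_*$. Since $(r-1)\sigma^2/(1-q_*)\to\lambda$, the lower bound in \eqref{rec} gives $\min_j\lambda_j\ge\lambda-o(1)$.
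\end{proof}

\subsection{A comparison of RBK and RDBK}
\begin{proof}[Proof of Theorem \ref{main}(i)]
\emph{Upper bound for RDBK.} We have $\txs-\xs=\tC^{-1}\tilde{\bm u}$, with $\E\tC=C+d\Sigma$ and $\E\tilde{\bm u}=d\bm c$. By Lemma \ref{conc} and \eqref{moments},
\begin{equation}\label{ls}
\txs-\xs=(C+d\Sigma)^{-1}d\bm c+o_P(1).
\end{equation}
Under (W), $d\Sigma=\theta I$ and $d\bm c=-\theta\xs$. Under (G), $d\Sigma\preceq\theta I$, and the Cauchy--Schwarz inequality gives $(d\,\bm y^\top\bm c)^2\le\theta\,\bm y^\top(d\Sigma)\bm y$. Theorem \ref{nzz} and Lemma \ref{atten} therefore show that
\begin{equation}\label{rdbkup}
h_{\rm RDBK}\le\frac\theta{\mu+\theta}\qquad\text{under (W) and (G), if }\theta\le\mu .
\end{equation}

\emph{Upper bound for RBK.} Put $\widetilde G=\frac1p\sum_i\tA_i^\dagger\tA_i\preceq I$. Given the data,
\[
\E\bm x_k-\xs=(I-\widetilde G)(\E\bm x_{k-1}-\xs)+\frac1p\sum_i\tA_i^\dagger\bm\xi_i .
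\]
If $\widetilde G\succ0$, the expected iterates therefore converge to $\bar{\bm x}=\xs+\widetilde G^{-1}\frac1p\sum_i\tA_i^\dagger\bm\xi_i$. Now average over the noise, and define
\[
\Phi=\frac1p\sum_i\E[\tA_i^\dagger]A_i,\qquad N=\frac1p\sum_i\E[\tA_i^\dagger E_i],\qquad\text{so that }\E\widetilde G=\Phi+N .
\]
By \eqref{p1} and \eqref{p2}, in the right singular basis of $A_i$,
\begin{equation}\label{Ni}
\E[\tA_i^\dagger E_i]=\diag\Bigl(\frac{\lambda_j-r\sigma^2}{s_j^2+\lambda_j}\Bigr)\oplus qI_r .
\end{equation}
Since $(r-1)\sigma^2\le\lambda_j\le\Lambda$ and $\alpha_1\le s_j^2\le\alpha_2$,
\[
-\frac{\sigma^2}{\alpha_1}\le\frac{\lambda_j-r\sigma^2}{s_j^2+\lambda_j}\le\frac{\bar q\Lambda}{s_j^2+\Lambda}\le\bar q\Bigl(1-\frac{s_j^2}{\alpha_2+\Lambda}\Bigr).
\]
Together with $q\le\bar q$ and \eqref{p1}, averaging over $i$ gives
\begin{equation}\label{PhiN}
\Phi\succeq\frac C{\alpha_2+\Lambda},\qquad-\frac{\sigma^2}{\alpha_1}I\preceq N\preceq\bar q\Bigl(I-\frac C{\alpha_2+\Lambda}\Bigr).
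\end{equation}

Next, $\tA_i^\dagger\bm\xi_i=\tA_i^\dagger\bm f_i-\tA_i^\dagger\tA_i\xs+\tA_i^\dagger A_i\xs$. By \eqref{p3}, the second moments of these three terms are at most $d/(r-1)$, $1$ and $\Lambda/((r-1)\sigma^2)$, all of which are bounded. Lemma \ref{conc}, applied to these vectors and to $\widetilde G$, yields
\begin{equation}\label{rbkbias}
\bar{\bm x}-\xs=-(\Phi+N)^{-1}N\xs+o_P(1).
\end{equation}
Replacing $N$ by $N+(\sigma^2/\alpha_1)I\succeq0$ changes the right-hand side by $o(1)$. By \eqref{PhiN}, Lemma \ref{atten} then applies with parameters tending to
\[
\varphi=\frac\mu{\alpha_2+\lambda},\qquad\nu=q_*(1-\varphi),\qquad\text{for which}\quad\frac\nu\varphi=\frac\theta\mu\cdot\frac{\alpha_2+\lambda-\mu}{\alpha_1+\lambda}=\frac{\psi\theta}\mu<1 .
\]
Hence $h_{\rm RBK}\le\psi\theta/(\mu+\psi\theta)$.

\emph{Both bounds are attained.} Fix $\mu<\mu_1<\gamma\alpha_1$. Let $M$ have $s_1^2=\alpha_2$ and $s_j^2=\alpha_1$ for $j>1$. Choose an orthogonal matrix $V$ with
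\[
V^\top\bm e_n=\sqrt{\mu_1/\alpha_2}\,\bm e_1+\sqrt{1-\mu_1/\alpha_2}\,\bm e_n .
\]
Set $A_i=MV^\top(U_i\oplus1)$, with independent Haar orthogonal matrices $U_i$ of order $n-1$. The mean of $C$ over the $U_i$ is $(\gamma\alpha_1+o(1))I_{n-1}\oplus\mu_1$. By Lemma \ref{conc}, for large $n$ some choice of the $U_i$ gives $A\in\mathcal P$. Fix such a choice.

Since $\bm e_n^\top C\bm e_n=\mu_1$, \eqref{ls} gives $h_{\rm RDBK}\ge\theta/(\mu_1+\theta)$. Put $\varphi_1=\mu_1/(\alpha_2+\lambda)$. By \eqref{p1}, \eqref{Ni} and Lemma \ref{Lam},
\[
\bm e_n^\top\Phi\bm e_n\to\varphi_1,\qquad
\bm e_n^\top N\bm e_n\to\frac{\mu_1}{\alpha_2}\cdot\frac{q_*\lambda}{\alpha_2+\lambda}+\Bigl(1-\frac{\mu_1}{\alpha_2}\Bigr)q_*=q_*(1-\varphi_1).
\]
The norm of $(\Phi+N)^{-1}N$ is at least its largest eigenvalue, and hence at least $\bm e_n^\top N\bm e_n/\bm e_n^\top(\Phi+N)\bm e_n$. Choose a unit vector $\xs$ attaining the norm in \eqref{rbkbias}. Letting $\mu_1\downarrow\mu$ completes the proof.
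\end{proof}

\begin{remark}
By \eqref{ls}, RDBK attains its worst case on \emph{every} matrix with $\sigma_{\min}^2(A)=p\mu$. So for $\chi<1$ the advantage of RBK, in the worst case over solutions, holds matrix by matrix.

The condition $\chi<1$ asks for blocks that are closer to orthogonal than random ones. Blocks with orthonormal rows have $\chi=0$, while a Gaussian matrix, as used in the block experiments of \cite{GW}, has $\chi\approx4/\sqrt\gamma$. For Gaussian $A$ and white noise one can also argue directly. There $\tb=a\tA\xs+\bm w$, with a constant $a$ and white noise $\bm w$ independent of $\tA$. The output of RBK is $L\tb$ for a left inverse $L$ of $\tA$ that depends only on $\tA$. It has the same bias as $\txs$, and at least its variance, because $\|L\|_F\ge\|\tA^\dagger\|_F$.
\end{remark}

\section{Removing the convergence horizon below the threshold}\label{sec4}
The lemma and the two theorems of this section are nonasymptotic, and the noise need not be Gaussian.

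\subsection{A corrected normal equation}
Let $\Omega_i$ and $\widetilde\Omega_i$ be the matrices $A_iA_i^\top$ and $\tA_i\tA_i^\top$ with their diagonals set to zero. For nearly orthonormal rows, $-\tA_i^\top\widetilde\Omega_i$ is the first-order difference between a block projection step and the sum of the single-row steps. We isolate this term. With $\tau=1-1/d$, define $\widetilde Z\in\R^{n\times m}$ by
\[
\widetilde Z\bm z=\frac1p\sum_i\bigl(\tau\tC\tA_i^\top-\tA_i^\top\widetilde\Omega_i\bigr)\bm z_i ,
\]
and let $\hat{\bm x}$ solve
\begin{equation}\label{est}
\tK\hat{\bm x}=\widetilde Z\tb,\qquad\tK=\widetilde Z\tA=\tau\tC^2-\tR,\qquad\tR=\frac1p\sum_i\tA_i^\top\widetilde\Omega_i\tA_i .
\end{equation}
The matrix $\tK$ is symmetric. Let $K=\tau C^2-R$ be the same expression formed from $A$, and put $\tilde{\bm v}=\frac1p\sum_i\tA_i^\top\widetilde\Omega_i\bm\xi_i$. Then
\begin{equation}\label{err}
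\tK(\hat{\bm x}-\xs)=\tau\tC\tilde{\bm u}-\tilde{\bm v}.
\end{equation}
The unknown covariance cancels from both sides of this equation.

\begin{lemma}\label{cancel}
For every $A$, every $d\ge2$ and every noise covariance,
\[
\tau(\E\tC)^2-\E\tR=K,\qquad\tau\,\E\tC\;\E\tilde{\bm u}-\E\tilde{\bm v}=\bm0 .
\]
If $A\in\mathcal P$, then $(\tau-\chi)C^2\preceq K\preceq(\tau+\chi)C^2$.
\end{lemma}
\begin{proof}
With sums over ordered pairs of distinct rows of block $i$,
\[
\tA_i^\top\widetilde\Omega_i\tA_i=\sum_{j\ne l}(\tilde{\bm a}_j\tilde{\bm a}_j^\top)(\tilde{\bm a}_l\tilde{\bm a}_l^\top),\qquad
\tA_i^\top\widetilde\Omega_i\bm\xi_i=\sum_{j\ne l}(\tilde{\bm a}_j\tilde{\bm a}_j^\top)(\tilde{\bm a}_l\xi_l).
\]
The two factors in each term are independent, with $\E[\tilde{\bm a}_j\tilde{\bm a}_j^\top]=\bm a_j\bm a_j^\top+\Sigma$ and $\E[\tilde{\bm a}_l\xi_l]=\bm c$. Therefore
\[
\E\tR=R+(d-1)(C\Sigma+\Sigma C)+d(d-1)\Sigma^2,\qquad\E\tilde{\bm v}=(d-1)(C+d\Sigma)\bm c .
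\]
Both identities follow from $\E\tC=C+d\Sigma$, $\E\tilde{\bm u}=d\bm c$ and $\tau d=d-1$.

If $A\in\mathcal P$, then $A_iA_i^\top$ and its diagonal part both lie between $\alpha_1I$ and $\alpha_2I$. Hence $\|\Omega_i\|\le\alpha_2-\alpha_1=\chi\mu$, and $\pm R\preceq\chi\mu C\preceq\chi C^2$.
\end{proof}

\begin{theorem}\label{stat}
Let $d\ge2$. Suppose that $\E\|\tA_i\|^8\le\beta^4$ and $\E\|\bm\xi_i\|^8\le\varrho^8$ for all $i$, and that $\sigma_{\min}(K)\ge s_0>0$. Let $t\ge1$ and $p\ge(8tL_n\beta^2/s_0)^2$. Then, with probability at least $1-5/t^2$,
\begin{equation}\label{event}
\|\tC-\E\tC\|\le\frac{s_0}{8\beta},\qquad\|\tK-K\|\le\frac{s_0}2,\qquad\|\hat{\bm x}-\xs\|\le\frac{8t\beta^{3/2}\varrho}{s_0\sqrt p}.
\end{equation}
If $A\in\mathcal P$ and $\chi<\tau$, one may take $s_0=(\tau-\chi)\mu^2$.
\end{theorem}
\begin{proof}
The matrix $\widetilde\Omega_i$ is a difference of two positive semidefinite matrices of norm at most $\|\tA_i\|^2$, so $\|\widetilde\Omega_i\|\le\|\tA_i\|^2$. By H\"older's inequality, $\|\E\tC\|\le\beta$, $\|\E\tR\|\le\beta^2$ and $\|\E\tilde{\bm u}\|\le\beta^{1/2}\varrho$. Lemma \ref{cancel} then gives $s_0\le2\beta^2$. Put $\ell=t/\sqrt p$, so that $\ell L_n\le s_0/(8\beta^2)\le1/4$.

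By Lemma \ref{conc} and the inequalities of H\"older and Chebyshev, each of the following five bounds fails with probability at most $1/t^2$:
\begin{gather*}
\|\tC-\E\tC\|\le\ell L_n\beta,\qquad\|\tR-\E\tR\|\le\ell L_n\beta^2,\qquad\|\tilde{\bm u}-\E\tilde{\bm u}\|\le\ell\beta^{1/2}\varrho,\\
\|(\tC-\E\tC)\E\tilde{\bm u}\|\le\ell\beta^{3/2}\varrho,\qquad\|\tilde{\bm v}-\E\tilde{\bm v}\|\le\ell\beta^{3/2}\varrho .
\end{gather*}
Suppose that all five hold. Then $\|\tC-\E\tC\|\le s_0/(8\beta)$ and $\|\tC\|\le2\beta$. By Lemma \ref{cancel},
\[
\|\tK-K\|\le\|\tC^2-(\E\tC)^2\|+\|\tR-\E\tR\|\le4\ell L_n\beta^2\le s_0/2 .
\]
By the same lemma, the right-hand side of \eqref{err} equals
\[
\tau\tC(\tilde{\bm u}-\E\tilde{\bm u})+\tau(\tC-\E\tC)\E\tilde{\bm u}-(\tilde{\bm v}-\E\tilde{\bm v}),
\]
whose norm is at most $4\ell\beta^{3/2}\varrho$. Since $\|\tK^{-1}\|\le2/s_0$, \eqref{event} follows. The last statement follows from $K\succeq(\tau-\chi)C^2$.
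\end{proof}

\subsection{On convergence of the corrected double block method}
We solve \eqref{est} with the column steps of RDBK. For $\bm g\in\R^n$, let $\mathcal S(\bm g)$ be the result of $s$ steps
\[
\bm y_{\mathcal J}\leftarrow\bm y_{\mathcal J}+\tC_{\mathcal J\mathcal J}^{-1}(\bm g-\tC\bm y)_{\mathcal J},
\]
started from $\bm y=\bm0$, with independent uniformly drawn column blocks $\mathcal J$. One step multiplies $\tA(\bm y-\tC^{-1}\bm g)$ by $I-\tA_{\mathcal J}\tA_{\mathcal J}^\dagger$. So Theorem \ref{nzz} gives
\begin{equation}\label{inner}
\E\|\mathcal S(\bm g)-\tC^{-1}\bm g\|_{\tC}^2\le(1-\eta)^s\|\tC^{-1}\bm g\|_{\tC}^2 .
\end{equation}
The \emph{corrected double block} method is
\begin{equation}\label{cdb}
\bm g=\widetilde Z(\tb-\tA\bm x_{k-1}),\qquad\bm y=\mathcal S(\bm g),\qquad\bm z=\mathcal S(\bm y),\qquad
\bm x_k=\bm x_{k-1}+\frac{\bm g^\top\bm z}{\bm z^\top\tK\bm z}\,\bm z ,
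\end{equation}
with $\bm x_k=\bm x_{k-1}$ if the denominator vanishes. The matrices $\tC$, $\widetilde\Omega_i$ and $\tK$ need not be formed. If $\tA\bm y$ is stored during the inner steps, an iteration costs a constant number of passes over $\tA$ and $2s$ column steps. No information about the noise is used.

\begin{theorem}\label{alg}
Let $A\in\mathcal P$ with $\chi<\tau$, and suppose that \eqref{event} holds with $s_0=(\tau-\chi)\mu^2$. If $s\ge\eta^{-1}\log(16\kappa(\tC))$, then for every $\bm x_0$ the iterates \eqref{cdb} satisfy, given the data,
\[
\E\|\bm x_k-\hat{\bm x}\|_{\tK}^2\le\Bigl(1-\frac{\tau-\chi}{21(1+d\|\Sigma\|/\mu)^4}\Bigr)^k\|\bm x_0-\hat{\bm x}\|_{\tK}^2 .
\]
\end{theorem}
\begin{proof}
By \eqref{event} we have $\frac12K\preceq\tK\preceq\frac32K$, so Lemma \ref{cancel} gives $\frac12(\tau-\chi)C^2\preceq\tK\preceq3C^2$. Since $\mu\le\|\E\tC\|\le\beta$, we also have $\|\tC-C-d\Sigma\|\le\mu/8$ and $\tC\succeq\frac78\mu I$. Hence $\|\tC C^{-1}\|$ and $\|C\tC^{-1}\|$ are at most $\Gamma=\frac87(1+d\|\Sigma\|/\mu)$. The positive definite matrix $T=\tC^{-1}\tK\tC^{-1}$ therefore has $\kappa(T)\le6\Gamma^4/(\tau-\chi)$.

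Condition on $\bm x_{k-1}$, and put $\bm u=\tC(\hat{\bm x}-\bm x_{k-1})$, $\bm w=\tC^{-1}\bm g=T\bm u$ and $\bm w'=\tC\bm z$. By \eqref{inner} and the choice of $s$,
\[
\E\|\bm y-\bm w\|^2\le\tfrac1{16}\|\bm w\|^2,\qquad\E\|\bm w'-\bm y\|^2\le\tfrac1{16}\E\|\bm y\|^2 .
\]
The triangle inequality in $L^2$ gives $\E\|\bm w'-\bm w\|^2\le(\frac9{16})^2\|\bm w\|^2\le\frac12\|\bm w\|^2$.

The last step of \eqref{cdb} is an exact line search. If $\bm z\neq\bm0$, it lowers $\|\bm x_{k-1}-\hat{\bm x}\|_{\tK}^2=\bm u^\top T\bm u$ by
\[
\frac{(\bm w^\top\bm w')^2}{\bm w'^\top T\bm w'}\ge\frac{(\bm w^\top\bm w')^2}{\|T\|\,\|\bm w'\|^2}\ge\frac{\|\bm w\|^2-\|\bm w'-\bm w\|^2}{\|T\|}.
\]
If $\bm z=\bm0$, the decrease and the last expression are both zero. The expected decrease is thus at least $\|T\bm u\|^2/(2\|T\|)\ge\bm u^\top T\bm u/(2\kappa(T))$. Finally, $12(8/7)^4<21$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
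Under \eqref{regime} we have $\tau\to1$, and $\beta$ and $\varrho$ are bounded by \eqref{moments}. Also $L_n/\sqrt p\to0$. Theorems \ref{stat} and \ref{alg} show that, with probability tending to one, the iterates converge in mean square to $\hat{\bm x}$, and that $\|\hat{\bm x}-\xs\|=O_P(p^{-1/2})$.
\end{proof}

\begin{remark}
The order $p^{-1/2}\asymp\sqrt{n/m}$ is that of least squares when $A$ is known exactly and only $\bm b$ is noisy. Theorem \ref{stat} also applies outside $\mathcal P$, since it needs only a nonsingular $K$. For example, if the rows within each block are orthogonal, with arbitrary lengths, then $K=\tau C^2$.
\end{remark}

\section{On the optimality of RDBK above the threshold}\label{sec5}
When $\chi>1$, the interval $[\alpha_1,\alpha_2]$ is wide enough to accommodate one Gaussian column. The algorithms below may know $\alpha_1,\alpha_2,\mu$ and $\sigma$.

\begin{theorem}\label{lower}
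Let $2\le d<n$, $\theta=d\sigma^2>0$, $0<\zeta<1$ and $\mu_1=\mu/(1-\zeta)^2$. Suppose that
\[
(1+\zeta)\mu_1\le\alpha_2-\alpha_1,\qquad p\mu_1\le\alpha_1\lfloor m/(n-1)\rfloor .
\]
For every algorithm there are $A\in\mathcal P$, a solution $\xs$ and a noise law in {\rm(G)} such that
\[
\mathbb P\Bigl(\|\bm x_{\rm out}-\xs\|\ge\frac\theta{\mu_1+\theta}\Bigr)\ge\frac12-2pe^{-d\zeta^2/8}-\frac n{m\zeta^2}.
\]
\end{theorem}
\begin{proof}
Let the rows of $A'\in\R^{m\times(n-1)}$ run cyclically through $\sqrt{\alpha_1}\bm e_1^\top,\dots,\sqrt{\alpha_1}\bm e_{n-1}^\top$. Since $d\le n-1$, we have $A_i'A_i'^\top=\alpha_1I$. Also $A'^\top A'\succeq p\mu_1I$. Take
\[
A=[A',\bm g],\qquad\bm g\sim N(\bm0,vI_m),\quad v=\mu_1/d .
\]
Then $A_iA_i^\top=\alpha_1I+\bm g_i\bm g_i^\top$. Let $\Pi$ be the orthogonal projector onto the range of $A'$, and consider the event
\[
\max_i\|\bm g_i\|^2\le(1+\zeta)\mu_1,\qquad\|\bm g\|^2\ge(1-\zeta)p\mu_1,\qquad\|\Pi\bm g\|\le\zeta\|\bm g\| .
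\]
The mean of $\|\Pi\bm g\|^2/\|\bm g\|^2$ is $(n-1)/m$. By the $\chi^2$ bounds and Markov's inequality, the event fails with probability at most $\pi_0=2pe^{-d\zeta^2/8}+n/(m\zeta^2)$. On the event the paving bounds hold, and
\[
\|A'\bm y+t\bm g\|^2\ge(1-\zeta)\bigl(\|A'\bm y\|^2+t^2\|\bm g\|^2\bigr)\ge p\mu(\|\bm y\|^2+t^2).
\]
So $A\in\mathcal P$ on this event.

Let $E$ have independent $N(0,\sigma^2)$ entries, independent of $\bm g$. Put $h=\theta/(\mu_1+\theta)$, and consider the two hypotheses
\[
\xs=\pm h\bm e_n,\qquad\bm f=\mp(1-h)E\bm e_n .
\]
Both belong to (G), because $\bm\xi=\mp E\bm e_n$. They give $\tb=\pm\bm w$, where
\begin{equation}\label{w}
\bm w=h\bm g-(1-h)E\bm e_n .
\end{equation}
Since $hv=(1-h)\sigma^2$, the Gaussian vector $\bm w$ is uncorrelated with the last column $\bm g+E\bm e_n$ of $\tA$. Hence it is independent of $\tA$. It is also symmetric, so $(\tA,\tb)$ has the same law under both hypotheses.

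The two solutions are $2h$ apart. Under one of the hypotheses the error is therefore at least $h$ with probability at least $1/2$. Conditioning on $\bm g$ gives a fixed $A\in\mathcal P$ for which this probability is at least $1/2-\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
If $\chi>1$ and $\mu<\gamma\alpha_1$, the hypotheses of Theorem \ref{lower} hold for every small $\zeta$ and all large $n$. Its probability bound tends to $1/2$ under \eqref{regime}. Letting $\zeta\downarrow0$ proves the lower bound under (G), and \eqref{rdbkup} shows that RDBK attains it when $\theta\le\mu$.

For (W$'$), put $\Delta=(\alpha_2-\alpha_1-\mu)/3>0$ and fix $\mu<\mu_1<\min\{\mu+\Delta,\gamma\alpha_1\}$. Define $A$, $E$, $h$ and $\bm w$ as in the preceding proof, with $\alpha_1+\Delta$ in place of $\alpha_1$ in $A'$. With probability tending to one, for all $i$,
\[
(\alpha_1+\Delta)I\preceq A_iA_i^\top\preceq(\alpha_2-\Delta)I,\qquad\|E_i\|\le4\sqrt{\theta/\gamma}.
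\]
Suppose that $\theta$ is so small that
\[
4\sqrt{\theta/\gamma}\le\min\bigl\{\sqrt{\alpha_1+\Delta}-\sqrt{\alpha_1},\ \sqrt{\alpha_2}-\sqrt{\alpha_2-\Delta}\bigr\}.
\]
Then $\tA$ also satisfies the paving bounds. The means of $C$ and $\tC$ over $\bm g$ and $E$ are $\succeq\mu_1I$ for large $n$. By Lemma \ref{conc}, both $A$ and $\tA$ lie in $\mathcal P$ with probability tending to one.

The data $(\tA,\bm g)$ now have two explanations. In the first, the matrix is $A$, the solution is $\bm e_n$, the matrix noise is $E$, and $\bm f=\bm0$. In the second, the matrix is $\tA$, the solution is $(1-h)\bm e_n$, there is no matrix noise, and $\bm f=\bm w$. This is admissible: by \eqref{w} we have $\bm g=(1-h)\tA\bm e_n+\bm w$, and $\bm w$ is white noise of variance $(1-h)\sigma^2$, independent of $\tA$.

The two solutions are $h$ apart. Conditioning on the noiseless matrix as before, every algorithm errs by at least $h/2$ with probability at least $1/2-o(1)$ on some instance. Let $\mu_1\downarrow\mu$.
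\end{proof}

\begin{remark}
The restriction $\log p=o(n)$ is used to keep all the Gaussian blocks $\bm g_i$ within the paving bounds. So logarithmically many blocks suffice for a fixed accuracy when $\chi<1$, and no subexponential number suffices when $\chi>1$. Table \ref{tab} evaluates the formulas of Theorem \ref{main}. It does not report simulations.
\end{remark}

\begin{table}[ht]
\centering
\caption{Horizons for $\gamma=1/2$, $\alpha_1=1$, $\mu=0.4$ and $\theta=0.05$}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\alpha_2$&$\chi$&RBK under (W)&RDBK under (W)&best algorithm under (G)\\
\midrule
$1$&$0$&$0.072$&$0.111$&$0$\\
$1.2$&$0.5$&$0.092$&$0.111$&$0$\\
$2$&$2.5$&$0.164$&$0.111$&$0.111$\\
\bottomrule
\end{tabular}
\end{table}

\section{On the convergence horizon for square and tall blocks}\label{sec6}
Now let $d\ge n$, and replace $\mathcal P$ by the class of matrices with $\alpha_1I\preceq A_i^\top A_i\preceq\alpha_2I$ for all $i$. Put
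\[
\rho=\frac{\alpha_2-\alpha_1}{\alpha_2+\alpha_1}.
\]
If the noisy blocks have full column rank, each RBK step solves one block. The output of RBK is then $\bar{\bm x}=\frac1p\sum_i\tA_i^\dagger\tb_i$. The output of RDBK is still $\txs$, since $\tb-\bm z_k\to\tA\txs$. We extrapolate from $\txs$ through $\bar{\bm x}$:
\begin{equation}\label{extra}
\check{\bm x}=\bar{\bm x}+M_1(M_2-M_1)^{-1}(\bar{\bm x}-\txs),\qquad
M_1=\frac{d-n-1}{dp}\sum_i(\tA_i^\top\tA_i)^{-1},\quad M_2=\tC^{-1}.
\end{equation}
The factor $d-n-1$ is familiar from the bias of instrumental variable estimators \cite{Nagar}.

\begin{theorem}\label{tall}
Assume $d\ge n$, the regime \eqref{regime} with $1\le\gamma<\infty$, and the model {\rm(G)}.
\begin{itemize}
\item[\rm(i)] If $\gamma\rho^2<1$, there is $\theta_0(\alpha_1,\alpha_2,\gamma)>0$ such that $\check{\bm x}$ has horizon $0$ for $\theta\le\theta_0$.
\item[\rm(ii)] If $\gamma=1$ and $\theta<\alpha_1/16$, then $h_{\rm RBK}=0<h_{\rm RDBK}$, whatever the ratio $\alpha_2/\alpha_1$.
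\item[\rm(iii)] If $\gamma\rho^2>1$, every algorithm has horizon at least $\theta/(a+\theta)$, where $a=(\alpha_1+\alpha_2)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i) and (ii), assume $\theta<\alpha_1/16$ and put $W_i=\tA_i^\top\tA_i$. We have $\mathbb P(\|E_i\|>3\sqrt\theta)\le e^{-d/2}$. If $\|E_i\|\le4\sqrt\theta$, the spectrum of $W_i$ lies in $[a_1,a_2]$, where
\[
a_1=(\sqrt{\alpha_1}-4\sqrt\theta)^2>0,\qquad a_2=(\sqrt{\alpha_2}+4\sqrt\theta)^2 .
\]
Let $\phi_i$ be the continuous piecewise linear function of $\|E_i\|$ that equals $1$ up to $3\sqrt\theta$ and $0$ from $4\sqrt\theta$ on. With probability tending to one, all $\phi_i$ equal $1$.

Let $\partial_j$ be the derivative with respect to $\bm\varepsilon_j$ in the direction $\bm c$, and note that $\|\bm c\|\le\sigma^2$. Gaussian integration by parts gives $\E[\xi_jF]=\E[\partial_jF]$ for bounded Lipschitz functions $F$ of $E_i$. Summing over the rows of block $i$, we have $\tA_i^\dagger\bm\xi_i=\sum_jW_i^{-1}\tilde{\bm a}_j\xi_j$ and
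\[
\sum_j\partial_j(W_i^{-1}\tilde{\bm a}_j)=\sum_j\Bigl(W_i^{-1}\bm c-W_i^{-1}(\bm c\tilde{\bm a}_j^\top+\tilde{\bm a}_j\bm c^\top)W_i^{-1}\tilde{\bm a}_j\Bigr)=(d-n-1)W_i^{-1}\bm c .
\]
Take $F=\phi_iW_i^{-1}\tilde{\bm a}_j$, extended by zero where $\phi_i=0$. The terms containing $\partial_j\phi_i$ have total expected norm at most $d\sigma^2(\theta a_1)^{-1/2}e^{-d/2}=o(1)$. So the independent vectors
\[
\phi_i\bigl(\tA_i^\dagger\bm\xi_i-(d-n-1)W_i^{-1}\bm c\bigr)
\]
have mean $o(1)$ and bounded second moments. Lemma \ref{conc}, applied to them and to $\tilde{\bm u}$, gives
\begin{equation}\label{two}
\bar{\bm x}=\xs+M_1(d\bm c)+o_P(1),\qquad\txs=\xs+M_2(d\bm c)+o_P(1),\qquad\|d\bm c\|\le\theta .
\end{equation}

We work on the event that all $\phi_i=1$. If $\gamma=1$, then $\|M_1\|\le|d-n-1|/(da_1)\to0$, while $M_2\succeq I/a_2$. The model (G) contains laws with $\|d\bm c\|=\theta$, so (ii) follows.

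For (i) we use the matrix Kantorovich inequality. Averaging $a_1a_2W_i^{-1}\preceq(a_1+a_2)I-W_i$ over $i$ gives
\[
\frac1p\sum_iW_i^{-1}\preceq\frac{(a_1+a_2)I-\tC}{a_1a_2}\preceq\frac{(a_1+a_2)^2}{4a_1a_2}\,M_2 .
\]
The last constant tends to $1/(1-\rho^2)$ as $\theta\to0$, and $|d-n-1|/d\to1-1/\gamma<1-\rho^2$. For small $\theta$ and large $n$, therefore, $M_2-M_1\succeq c_0M_2\succeq(c_0/a_2)I$ with a constant $c_0>0$. Thus $M_1(M_2-M_1)^{-1}$ is bounded. Substituting \eqref{two} into \eqref{extra} gives $\check{\bm x}=\xs+o_P(1)$.

For (iii), let $V\in\R^{d\times(n-1)}$ have orthonormal columns, and take $A_i=[\sqrt aV,\bm g_i]$ with $\bm g\sim N(\bm0,(a/d)I_m)$. Uniformly in $i$, $\|\bm g_i\|^2\to a$ and $\|V^\top\bm g_i\|^2\to a/\gamma$ in probability. Hence
\[
\max_i\|A_i^\top A_i-aI\|\to a/\sqrt\gamma<a\rho=(\alpha_2-\alpha_1)/2 ,
\]
and $A$ belongs to the class with probability tending to one. The two hypotheses in the proof of Theorem \ref{lower} now apply with $\mu_1=a$.
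\end{proof}

\section{Concluding remarks}
The paving bounds were introduced to control the speed of block Kaczmarz methods. Under random noise they also determine the attainable accuracy. In the setting of Theorem \ref{main}, RBK has a lower horizon than RDBK when $\chi<1$, and in that case the horizon can be removed altogether. When $\chi>1$, RBK has the higher horizon, and RDBK is optimal among all algorithms for noise of unknown covariance.

Several cases are not covered. We have not treated the critical value $\chi=1$, inconsistent or rank-deficient noiseless systems, or noise whose covariance varies from row to row. The exact horizon of RBK is proved for uniform sampling and white noise. It concerns the expected or tail-averaged iterate, around which the individual iterates keep fluctuating. For tall blocks, we do not know whether the smallness assumption on $\theta$ in Theorem \ref{tall}(i) can be dropped by using another estimator.

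\end{document}
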